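# Hidden position limits in the discretization of optimal pairs trading with proportional transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimal pairs trading strategies under proportional transaction costs have been computed by replacing a log price and a mean-reverting log spread with a Markov chain that has Gaussian transitions. We ask which trading problem this algorithm solves as the time step $\delta$ tends to zero, assuming imperfectly correlated shocks and an investor with exponential utility who starts with no position. On an unbounded grid the algorithm never trades, although trading is profitable in continuous time. We then truncate either the grid or the one-step moves at half-widths $\ell_1,\ell_2\to\infty$, with spatial mesh $o(\sqrt\delta)$. Every position now has finite utility, yet every limit point of the computed values is the value of a singular control problem with explicit position limits. Truncating the grid limits the number of shares, and truncating the moves limits the dollar value of the short leg. The algorithm recovers the unconstrained value if and only if $\ell_1+\ell_2-\log(1/\delta)-2\log\log(1/\delta)\to-\infty$. For a range of wider truncations it solves the problem of an investor who can trade the pair in one direction only.

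**Keywords:** Markov chain approximation, pairs trading, position limits, singular stochastic control, transaction costs.

## 1 Introduction

A pairs trader buys one stock and shorts a related one, expecting their relative price to revert. Gatev et al. (2006) documented the returns of this strategy, and Mudchanatongsuk et al. (2008) solved a frictionless control problem in which the log spread is an Ornstein–Uhlenbeck process. Xing (2019) added proportional costs to that model and let the investor choose both the times and the sizes of trades, with equal numbers of shares in the two legs. To compute the solution, Xing proposed a dynamic programming algorithm with Gaussian transitions on an unbounded lattice, stated a convergence theorem, and applied the algorithm to exponential utility.

Several convergence results are available for related approximations. Davis et al. (1993) treated a binomial approximation with transaction costs by the viscosity method of Barles and Souganidis (1991). Bayraktar et al. (2020) proved convergence of values with transaction costs under extended weak convergence. They assume positive continuous prices and nonnegative wealth, together with uniform integrability and no-arbitrage conditions. Kreps and Schachermayer (2020) treated frictionless random walks with bounded increments.

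It is also known that large moves restrict an investor. Kreps and Schachermayer (2020, Section 2) point out that unbounded increments can rule out leverage and so prevent convergence. Liu et al. (2003) show that jump risk acts like a portfolio constraint. In those examples the restriction comes from solvency, and a position that violates it is infeasible.

A pairs position has a short leg whichever way it points. This suggests a question about Xing's algorithm: *which trading problem does it solve in the limit?* We first show that for exponential utility the untruncated algorithm never trades, so its convergence theorem does not hold as stated. Any implementation must truncate, however, and then every position is feasible and has finite utility. Our main result identifies the limit for two natural truncations, when their widths tend to infinity and the spatial mesh is $o(\sqrt\delta)$. A hard position limit emerges from the balance between the largest loss in one step and its probability. We compute this limit with its exact constant and obtain a necessary and sufficient condition for convergence to the intended value. To our knowledge, neither the constrained limits nor the threshold have been obtained before.

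The proofs are probabilistic. The main difficulty is that wealth has no lower bound and the drift of the spread is unbounded, so stopping a strategy on a rare event can be very expensive. We handle this with a quantitative form of the stickiness property of Guasoni (2006) and a convexity argument.

Section 2 describes the model. Section 3 introduces the algorithms and states the results. Section 4 evaluates the position limits in an example, and Section 5 concludes. All proofs are in the appendix.

## 2 A pairs trading problem with position limits

### 2.1 Model specification

We use the model of Xing (2019). Stocks $P$ and $Q$ have prices $p$ and $q=pe^x$. The state $Z=(\log p,x)$ starts at $z_0$ and satisfies

$$
dZ_t=m(Z_t)\,dt+d\beta_t,\qquad m(z)=\big(\mu-\tfrac12\sigma^2,\ \kappa(\theta-x)\big).
$$

Here $\beta$ is a planar Brownian motion with augmented filtration $(\mathcal F_t)$ and covariance matrix

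$$
\Sigma=\begin{pmatrix}\sigma^2&\rho\sigma\nu\\ \rho\sigma\nu&\nu^2\end{pmatrix}.
$$

We assume throughout that $\sigma,\nu,\kappa>0$ and $|\rho|<1$. We write $I(v)=\frac12v^\top\Sigma^{-1}v$ and use the maximum norm on $\mathbb R^2$.

The horizon is $T$ and the interest rate is $r$. We measure money in time-$T$ dollars and put $\hat p=e^{r(T-t)}p$ and $\hat q=e^{r(T-t)}q$. One unit of the pair is long one share of $P$ and short one share of $Q$. For cost factors $0<b_p,b_q<1<a_p,a_q$, its bid, frictionless and ask prices are

$$
\underline S=b_p\hat p-a_q\hat q,\qquad S=\hat p-\hat q,\qquad \overline S=a_p\hat p-b_q\hat q .
$$

Closing a position of $y$ units yields $J(t,z,y)=\min(y\underline S,y\overline S)$.

A *strategy* is an adapted right-continuous process $y$ of finite variation with $y_{0-}=y_T=0$. Let $y=L-M$ be its Jordan decomposition. Its cash account and liquidation value are

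$$
g_t=\int_{[0,t]}\underline S\,dM-\int_{[0,t]}\overline S\,dL,\qquad X_t(y)=g_t+J(t,Z_t,y_t).
$$

The gain $X_T(y)$ is concave and positively homogeneous in $y$.

We call $y$ *bounded* if there are constants $N,R$ such that $L_T+M_T\le N$ and $y$ vanishes from the first time that $|Z_t|\ge R$. Bounded strategies form a convex cone, and each has a bounded gain. For a concave, strictly increasing $U:\mathbb R\to\mathbb R$ with $U(0)=0$, let $V^b$ be the supremum of $EU(X_T(y))$ over bounded strategies. This is a lower bound for the value of Xing's problem with no initial cash or position.

### 2.2 Position limits and exponential utility

A pair of *position limits* $k=(k_-,k_+)$ consists of two functions of $(t,z)$. Each is identically zero, identically infinite, or positive and continuous. A strategy *obeys* $k$ if

$$
-k_-(t,Z_t)\le y_t\le k_+(t,Z_t),\qquad 0\le t\le T .
$$

For $U(w)=1-e^{-\gamma w}$ with $\gamma>0$, the constrained value is $1-H_k$, where

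$$
H_k=\inf\big\{Ee^{-\gamma X_T(y)}:\ y\text{ obeys }k\big\}.
$$

We write $H$ when $k_\pm=\infty$. Thus $1-H$ is the value that the algorithm is meant to compute.

## 3 Discretization and the limits of the algorithm

### 3.1 The unbounded grid

Let $\delta=T/n$ and $t_i=i\delta$. Fix a state $z^*$ with prices $p^*,q^*$, and let $[\cdot]$ denote rounding to the nearest point of $h_1\mathbb Z\times h_2\mathbb Z$. The chain lives on $z^*+(h_1\mathbb Z\times h_2\mathbb Z)$, starts at the point nearest to $z_0$, and moves by

$$
Z^\delta_{i+1}=Z^\delta_i+[\zeta_i],\qquad \zeta_i=m(Z_i^\delta)\delta+\beta_{t_{i+1}}-\beta_{t_i}. \tag{1}
$$

Positions lie in $\mathcal Y=\xi\mathbb Z\cap[-Y,Y]$. Write $E_z$ for expectation when the chain starts at $z$. The algorithm sets $\mathbb V_n(z,y,g)=U(g+J(T,z,y))$ and

$$
\mathbb V_i(z,y,g)=\max_{y'\in\mathcal Y}E_z\mathbb V_{i+1}\big(Z_1^\delta,\ y',\ g+J(t_i,z,y-y')\big). \tag{2}
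$$

This is Xing's recursion, with successive one-lot trades at a given date merged into one trade. Its output is $\mathbb V^\delta=\mathbb V_0(Z_0^\delta,0,0)$. When we pass to the limit, we assume that

$$
h_1/\sqrt\delta\to0,\qquad h_2/\sqrt\delta\to0,\qquad \xi\to0,\qquad Y\to\infty. \tag{3}
$$

The first two conditions keep rounding from changing the one-step covariance at leading order.

**Theorem 1.** *Let $U$ be as in Section 2.1, and put*

$$
\Gamma=\limsup_{w\to\infty}\frac{\log|U(-w)|}{(\log w)^2}.
$$

*Then $V^b>0$, and the following hold for the chain (1).*

*(i) If $\Gamma=\infty$, then for all $\delta,h_1,h_2,\xi,Y$ the only maximizer in (2) is $y'=0$, and $\mathbb V_i(z,y,g)=U(g+J(t_i,z,y))$. In particular, $\mathbb V^\delta=0$.*

*(ii) If $\Gamma<\infty$ and (3) holds, then $\liminf_{\delta\to0}\mathbb V^\delta\ge V^b$.*

Exponential utility has $\Gamma=\infty$. Part (i) covers every mesh, including the mesh of order $\sqrt\delta$ in Xing (2019). Its proof is unchanged if $Y=\infty$, or if the transition weights are proportional to the Gaussian density. Hence the convergence asserted in Theorem 3 of Xing (2019) fails for exponential utility. The argument there treats the discrete value functions as uniformly bounded, which they are not.

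### 3.2 Truncated grids

From now on, $U(w)=1-e^{-\gamma w}$. Choose half-widths $\ell_j\in h_j\mathbb N$, and let $\Pi$ be the coordinatewise projection onto $[-\ell_1,\ell_1]\times[-\ell_2,\ell_2]$. Replace (1) by

$$
Z_{i+1}^\delta=z^\circ+\Pi\big(Z_i^\delta-z^\circ+[\zeta_i]\big). \tag{4}
$$

We consider two choices of the center $z^\circ$.

- A *fixed window* has $z^\circ=z^*$ and truncates the grid. On its boundary the chain is absorbed, the position is closed and trading ends.
- A *moving window* has $z^\circ=Z_i^\delta$ and truncates each move.

In both cases $\mathbb V_i=1-e^{-\gamma g}\mathbb H_i$. We have $\mathbb H_i=e^{-\gamma J}$ at maturity and at absorbing states, and elsewhere

$$
\mathbb H_i(z,y)=\min_{y'\in\mathcal Y}e^{-\gamma J(t_i,z,y-y')}\,E_z\mathbb H_{i+1}(Z^\delta_1,y').
$$

All these expectations are finite sums. Put $\mathbb H^\delta=\mathbb H_0(Z_0^\delta,0)$.

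A positive position loses most when both coordinates jump to their upper limits. A negative position loses most when $p$ jumps to its upper limit and $q/p$ becomes small. The corresponding Gaussian exponents are

$$
I_+=\min_{v_1\ge\ell_1,\ v_2\ge\ell_2}I(v),\qquad 
I_-=\min_{v_1\ge\ell_1,\ v_2\le0}I(v)=\frac{\ell_1^2}{2\sigma^2\big(1-(\rho^+)^2\big)} .
$$

Define

$$
c_+^\delta=\frac{I_+\,e^{-\ell_1-\ell_2}}{\gamma a_q\delta},\qquad c_-^\delta=\frac{I_-\,e^{-\ell_1}}{\gamma a_p\delta}. \tag{5}
$$

To constants $c_\pm\in[0,\infty]$ we associate the limits

$$
(k_-,k_+)=e^{-r(T-t)}\times
\begin{cases}
(c_-/p^*,\ c_+/q^*)&\text{for a fixed window},\\
(c_-/p,\ c_+/q)&\text{for a moving window}.
\end{cases} \tag{6}
$$

The first line limits the number of shares. The second limits the dollar value of the short leg.

**Theorem 2.** *Assume exponential utility and (3), and let $z_0$ be arbitrary.*

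*(i) For either window, suppose that $\ell_1,\ell_2\to\infty$ and $c_\pm^\delta\to c_\pm\in[0,\infty]$. Then $\mathbb H^\delta\to H_k$, with $k$ given by (6). Moreover, the optimal positions $y_i^\delta$ of the algorithm satisfy*

$$
\max_i\ \operatorname{dist}\Big(y_i^\delta,\ \big[-k_-(t_i,Z_i^\delta),\,k_+(t_i,Z_i^\delta)\big]\Big)\to0\quad\text{in probability}.
$$

*(ii) For a moving window with $\ell_1,\ell_2$ bounded and $\ell_j/\sqrt\delta\to\infty$ for $j=1,2$, we have $\mathbb H^\delta\to H$.*

The constants (5) always converge along a subsequence, so part (i) describes every limit point for expanding windows. The next theorem shows that a finite upper limit is always costly. Put

$$
D_\delta=\log(1/\delta)+2\log\log(1/\delta).
$$

**Theorem 3.** *Assume exponential utility, and let $z_0$ be arbitrary. If $k$ is given by (6) with $c_+<\infty$, then $H_k>H$. Consequently, for either window, under (3) and with $\ell_1,\ell_2\to\infty$,*

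$$
\mathbb H^\delta\to H\quad\Longleftrightarrow\quad \ell_1+\ell_2-D_\delta\to-\infty .
$$

Table 1 lists the regimes. In its second and fourth rows we pass to a subsequence on which (5) converges, and the limit shown is finite and positive.

**Table 1.** The problem solved in the limit.

| Half-widths | Positions allowed |
|---|---|
| $\ell_1+\ell_2-D_\delta\to-\infty$ | all $y$ |
| $\ell_1+\ell_2-D_\delta$ bounded | $y\le k_+$ |
| $\ell_1+\ell_2-D_\delta\to\infty$ and $\ell_1-D_\delta\to-\infty$ | $y\le0$ |
| $\ell_1-D_\delta$ bounded | $-k_-\le y\le0$ |
| $\ell_1-D_\delta\to\infty$ | $y=0$ |

The chain converges to the same diffusion in all five rows. The one-sided regime requires no fine tuning: it occurs whenever $\ell_j\sim\alpha_j\log(1/\delta)$ with $0<\alpha_1<1<\alpha_1+\alpha_2$.

## 4 A numerical illustration

The baseline scenario of Xing (2019) has $T=1$, $\mu=0.2$, $\sigma=0.4$, $\theta=0.1$, $\kappa=1$, $\nu=0.15$, $\rho=0.5$, $\gamma=5$ and $a_p=a_q=1.0005$. Its grid is centered at $z^*=(0.12,0.1)$. Keeping $n$ of its nodes on each side of the center gives a fixed window with $\ell_1=0.4\sqrt n$ and $\ell_2\approx0.106\sqrt n$. Table 2 evaluates (5) and (6) at $t=T$ for a window of this size.

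**Table 2.** Position limits in shares.

| $n$ | 100 | 400 | 900 | 1600 |
|---|---|---|---|---|
| $k_+$ | 5.4 | 0.55 | 0.018 | 0.00035 |
| $k_-$ | 22 | 6.3 | 0.59 | 0.034 |

For comparison, the trading boundaries quoted in that scenario range from $-9.4$ to $3.7$ shares. The limits are of that order at $n=100$, and they tighten as the grid is refined.

These entries evaluate an asymptotic formula and are not runs of the algorithm. We draw no conclusion about Xing's figures. The truncation used for them is not reported, and floating-point underflow can itself remove large moves.

## 5 Concluding remark

For exponential utility and mesh $o(\sqrt\delta)$, the truncation of the Gaussian transitions determines which pairs trading problem the algorithm solves. A window that expands too quickly imposes position limits that appear nowhere in the recursion. Theorem 2(ii) gives a simple remedy, which is to cap each move of the state at a fixed size.

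Two cases remain open here. We have not identified the limits of truncated schemes with mesh of order $\sqrt\delta$. For utilities with $\Gamma<\infty$, we have proved only the lower bound in Theorem 1(ii).

## Appendix: Proof of Theorems

The positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on the model, $\gamma$ and $z_0$. The terms $O(\cdot)$ and $o(\cdot)$ are nonrandom, refer to $\delta\to0$, and may depend on parameters held fixed. We write $v$ for an increment of $\beta$ over one step.

We regard the chain as a step function of time. A superscript $\delta$ on a price or an account means that the quotes at $(t_i,Z_i^\delta)$ are used on $[t_i,t_{i+1})$. By backward induction, the algorithm optimizes over all $\mathcal Y$-valued strategies that are adapted to $(\mathcal F_{t_i})$ and vanish from absorption onward.

In both the continuous and the discrete market, integration by parts gives

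$$
g_t+y_tS_t=G_t-K_t, \tag{7}
$$

where

$$
G_t=\int_0^ty_{u-}\,dS_u=y_{t-}S_t-\int_{[0,t)}S\,dy,\qquad 
K_t=\int_{[0,t]}(\overline S-S)\,dL+\int_{[0,t]}(S-\underline S)\,dM .
$$

### Proof of Theorem 1

Take $\alpha$ large. At time $T/2$, make the round trip of Lemma 3 below if $x_{T/2}\ge\alpha$ and $Z$ has so far stayed in a sufficiently large ball. This event has positive probability, and the strategy is bounded. On the event, the conditional expected utility is at least

$$
(1-e^{-c\alpha})U(b_q/2)+e^{-c\alpha}U(-2a_q)>0 .
$$

Hence $V^b>0$.

(i) Suppose that the formula holds at $i+1$. Fix the grids, $z$, $g$ and $y'\ne0$, and let $C$ depend on them. For large $w$ there is a lattice point $z'$ with $|z'|\le C\log w$ and $g+J(t_{i+1},z',y')\le-w$. If $y'>0$, obtain it by keeping $p$ fixed and increasing $x$. If $y'<0$, fix some $x\le0$ and increase $\log p$.

The chain moves to $z'$ with probability at least $e^{-C(\log w)^2}$. Since $\Gamma=\infty$, the negative part of $U(g+J(t_{i+1},Z_1^\delta,y'))$ has infinite expectation. The positive part is integrable because $U$ is concave. Thus every $y'\ne0$ has value $-\infty$, and the formula holds at $i$.

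(ii) For bounded $z$ and $y$, we have $|J(t_{i+1},Z^\delta_1,y)|\le O(1)e^{2|v|}$. Since $\Gamma<\infty$, the integrand in (8) below is at most $\exp\{O(1)(1+|v|^2)\}$. For small $\delta$ it vanishes unless $|v|\ge1/2$, so its expectation is exponentially small in $1/\delta$. Lemma 2 therefore applies with $k_\pm=\infty$. $\square$

**Lemma 1.** *Assume (3), and consider the chain (1) or any chain in Theorem 2. If the chain and the diffusion start in a fixed bounded set, within $\max(h_1,h_2)$ of each other, then $\sup_{t\le T}|Z^\delta_t-Z_t|\to0$ in probability, uniformly in the starting points.*

*Proof.* A chain with a fixed window agrees with (1) until it reaches the boundary, and the boundary recedes to infinity. It is therefore enough to treat the other chains. Their step is $\zeta_i+f(\zeta_i)$, where $f$ is odd almost everywhere and

$$
|f(w)_j|\le h_j+|w_j|\mathbf 1_{\{|w_j|>\ell_j\}},
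$$

with $\ell_j=\infty$ for (1).

While the chain is in a bounded set, the conditional second moment of $f(\zeta_i)$ is $o(\delta)$. The same is true of $f(v)$, which has mean zero. The likelihood ratio of $\zeta_i$ with respect to $v$ has variance $e^{2\delta I(m)}-1=O(\delta)$. By the Cauchy–Schwarz inequality, the conditional mean of $f(\zeta_i)$ is $o(\delta)$.

Doob's inequality shows that the partial sums of these errors, stopped when the chain leaves any given ball, tend to zero uniformly in probability. Gronwall's inequality and the tightness of $\sup_t|Z_t|$ finish the proof. $\square$

**Lemma 2.** *In the setting of Lemma 1, let $k$ be position limits. Suppose that for all $R>0$ and $0<\vartheta<1$,*

$$
E_z\Big[U^-\big(J(t_{i+1},Z^\delta_1,y)-R\big);\ |Z_1^\delta-z|>1\Big]=o(\delta), \tag{8}
$$

*uniformly over $i<n$, $|z|\le R$ and $y\in\mathcal Y\cap[-R,R]$ with $-\vartheta k_-(t_i,z)\le y\le\vartheta k_+(t_i,z)$. Then $\liminf\mathbb V^\delta\ge EU(X_T(y))$ for every bounded strategy $y$ that obeys $k$.*

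*Proof.* Since $X_T(y)$ is bounded, we may scale $y$ by a factor close to one and assume that it obeys $\vartheta k$ for some $\vartheta<1$. Choose $\varepsilon_\delta\to0$ with $P(\sup_t|Z^\delta_t-Z_t|\ge\varepsilon_\delta)\to0$. Hold

$$
y_i=\xi\lfloor L_{t_i}/\xi\rfloor-\xi\lfloor M_{t_i}/\xi\rfloor
$$

until the first $i$ with $|Z_i^\delta-Z_{t_i}|\ge\varepsilon_\delta$, and hold zero from that date on.

A nonzero $y_i$ has the sign of $y_{t_i}$ and is within $\xi$ of it. For small $\delta$, it therefore satisfies the restrictions in (8) for some fixed $R$ and $\vartheta'\in(\vartheta,1)$. Also, the chain has stayed in a fixed ball up to that date, so it has not been absorbed.

The rounded purchase and sale measures converge weakly to $dL$ and $dM$. The quotes converge uniformly in probability, and netting simultaneous trades only increases the gain. Hence $(X_T^\delta-X_T(y))^-\to0$ in probability.

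The gain $X_T^\delta$ is bounded by a constant unless the final closing trade follows a step larger than one. Summing (8) over the $T/\delta$ possible dates shows that this event contributes $o(1)$ to $EU^-(X^\delta_T)$. Fatou's lemma gives the result. $\square$

**Lemma 3.** *There is a constant $C_0$ with the following property for all large $\alpha$. Suppose that $x_t\ge\alpha$ and $t+C_0/\alpha\le T$. Buy $1/\hat q_t$ units, and close the position after time $C_0/\alpha$, or earlier if $|\beta-\beta_t|$ reaches $1/4$. Then the gain is always at least $-2a_q$, and it is at least $b_q/2$ with conditional probability at least $1-e^{-c\alpha}$.*

*Proof.* Until the position is closed, the explicit solution for the spread gives $x\ge\alpha/2$. Therefore

$$
\log(\hat q_{t+u}/\hat q_t)\le\tfrac12-\kappa\alpha u/4 .
$$

Opening the position yields $b_q-a_pe^{-x_t}\ge3b_q/4$ in cash. Closing it at time $t+u$ costs at most $a_qe^{1/2-\kappa\alpha u/4}\le2a_q$. Choose $C_0$ so that this cost is at most $b_q/4$ at $u=C_0/\alpha$. An earlier closing has probability at most $e^{-c\alpha}$. $\square$

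### Proof of Theorem 2

In part (ii), put $k_\pm=\infty$. Let $H_k^b$ be the infimum defining $H_k$, restricted to bounded strategies. We use Lemmas 4 and 5, which are proved after this argument.

*Step 1: the upper bound.* In part (i), condition (8) follows from Lemma 5(a). In part (ii), its integrand is bounded and the event has probability $O(e^{-c/\delta})$. Lemma 2 gives $\limsup\mathbb H^\delta\le H_k^b$.

*Step 2: stopping the optimal discrete strategy.* Let $y$ be optimal for the algorithm, so that $Ee^{-\gamma X_T^\delta}=\mathbb H^\delta\le1$. Put

$$
\Theta=1\vee\sup_{t\le T}E\big[e^{-\gamma X_T^\delta}\mid\mathcal F_t\big].
$$

Doob's inequality gives $P(\Theta>w)\le1/w$. Hence $E\sqrt\Theta\le2$ and $E(\log\Theta)^2\le2$.

Fix large $R$ and $N$. Choose $\varepsilon_\delta\to0$ so slowly that $P(\sup_t|Z_t^\delta-Z_t|\ge\varepsilon_\delta)\to0$. In part (i), require also that Lemma 5(b) holds with distance $\varepsilon_\delta$ and radius $\max(2R,N)$. With $\inf\emptyset=\infty$, define

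$$
\begin{aligned}
\tau_1&=\inf\{t\le T:\ |Z_t|\ge R\ \text{ or }\ |Z_t^\delta-Z_t|\ge\varepsilon_\delta\},\\
\tau_2&=\inf\{t\le T:\ L_t+M_t>N\},\\
\tau_3&=\inf\{t_i:\ \operatorname{dist}(y_{t_i},[-k_-,k_+](t_i,Z_i^\delta))\ge\varepsilon_\delta\}.
\end{aligned}
$$

Let $\tau$ be their minimum and $B=\{\tau\le T\}$. The event $B$ is covered by

$$
B_1=\{\tau_1\le T\},\qquad B_2=\{\tau=\tau_2<\tau_1\},\qquad B_3=\{\tau_3<\tau_1\wedge\tau_2\}.
$$

Since $Z$ is a continuous Gaussian process, $P(B_1)\le Ce^{-cR^2}+o(1)$.

On $B_3$ we have $|g^\delta_\tau|\le Ne^{CR}$. If $\tau=t_i$, then $\Theta\ge e^{-\gamma g_\tau^\delta}E_z\mathbb H_{i+1}(Z_1^\delta,y_\tau)$ at $z=Z_i^\delta$. This lower bound tends to infinity uniformly by Lemma 5(b), so $P(B_3)\to0$. In part (ii), $B_3$ is empty.

To estimate $B_2$, suppose that a number $s$ stays between the bid and the ask from time $t$ on. Every later trade is then made at a price no better than $s$, so $X_T^\delta\le g_t^\delta+y_ts$. By Lemma 4, for each fixed $\eta$ and all small $\delta$,

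$$
\gamma\big(g_t^\delta+y_ts^\pm_\eta\big)\ge-CR^2-C\log(1/\eta)-\log\Theta,\qquad t<\tau_1, \tag{9}
$$

where $s^\pm_\eta$ is evaluated at the current grid date and chain state.

Before $\tau_1$, the quotes in the two markets differ by $o(1)$. Hence $|G_t-G_t^\delta|=o(1)$ when $t<\tau_1$ and $t\le\tau_2$. On $B_2$ we also have $K_\tau^\delta\ge Ne^{-CR}$. Now use (7), then (9) with $\eta=1$, and the continuity of $G$. This gives

$$
\gamma G_{\tau\wedge T}\ge\gamma Ne^{-CR}\mathbf 1_{B_2}-CR^2-\log\Theta . \tag{10}
$$

Let $\mathbb Q$ remove the drifts of $\hat p$ and $\hat q$ until $|Z|$ reaches $R$. Its Girsanov kernel is bounded by $CR$. Thus each of $P$ and $\mathbb Q$ has a density with respect to the other whose second moment is at most $e^{CR^2}$. Since $E_{\mathbb Q}G_{\tau\wedge T}=0$, inequality (10) and two applications of Cauchy–Schwarz give

$$
P(B_2)^2\le e^{CR^2}/N ,
$$

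where $C$ does not depend on $N$ or $R$. We take $N=e^{(C+2)R^2}$ with this $C$, and conclude that

$$
\limsup_{\delta\to0}P(B)\le Ce^{-c_1R^2}. \tag{11}
$$

As $R$ is arbitrary, this proves the assertion about the optimal positions.

Next use $\hat y=y\mathbf 1_{[0,\tau)}$ in the continuous market. Before $\tau$ we have $|X_t(y)-X_t^\delta|=o(1)$. Choose $\eta$ with $\log(1/\eta)\le CR^2$, so small that $s_\eta^+$ and $s_\eta^-$ are within $1/N$ of the bid and the ask when $|z|\le2R$. On $B$ we have $X_T(\hat y)=X_{\tau-}(y)$, with $X_{0-}=0$. Thus (9) gives

$$
\begin{aligned}
\gamma X_T(\hat y)&\ge-C_1R^2-\log\Theta&&\text{on }B,\\
|X_T(\hat y)-X_T^\delta|&=o(1)&&\text{off }B.
\end{aligned} \tag{12}
$$

The constants $c_1,C_1$ do not depend on $R$.

By uniform continuity, $\hat y$ violates the limits by at most some nonrandom $\varepsilon'_\delta\to0$. The strategy

$$
\tilde y=\operatorname{sgn}(\hat y)\,(|\hat y|-\varepsilon_\delta')^+
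$$

is therefore bounded and obeys $k$. Its purchase and sale measures are dominated by those of $\hat y$. By (7),

$$
X_T(\tilde y)\ge X_T(\hat y)-\int_0^T(\hat y-\tilde y)_{t-}\,dS_t,
$$

and the integral tends to zero in $L^2$. For fixed $R$, both gains are bounded uniformly in $\delta$.

*Step 3: the lower bound.* The constant $C_1$ may exceed $c_1$, so we cannot neglect $B$ directly. Instead we use only a fixed fraction

$$
0<\lambda<\min\{1/4,\ c_1/(2C_1)\}
$$

of the stopped strategy.

Let $\epsilon>0$. Choose a bounded $y^0$ that obeys $k$ and has $Ee^{-\gamma X_T(y^0)}\le H_k^b+\epsilon$, and let $A_0$ be a constant bound for $|X_T(y^0)|$. The strategy $\lambda\tilde y+(1-\lambda)y^0$ is bounded and obeys $k$. Concavity of the gain and the end of Step 2 give

$$
H_k^b\le E\exp\{-\gamma\lambda X_T(\hat y)-\gamma(1-\lambda)X_T(y^0)\}+o(1).
$$

Off $B$, use (12) and convexity of the exponential. On $B$, use (12) and $E[\Theta^\lambda;B]\le\sqrt{2P(B)}$. Together with (11), these yield

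$$
H_k^b\le\lambda\liminf_{\delta\to0}\mathbb H^\delta+(1-\lambda)(H_k^b+\epsilon)+Ce^{\gamma A_0}e^{(\lambda C_1-c_1/2)R^2}.
$$

Let $R\to\infty$ and then $\epsilon\to0$. Since $\lambda$ is fixed, $H_k^b\le\liminf\mathbb H^\delta$.

*Step 4: bounded strategies suffice.* Let $y$ be any strategy that obeys $k$ and has $Ee^{-\gamma X_T(y)}\le1$. Repeat Steps 2 and 3 with the continuous market in place of the discrete one. Now $\tau_3=\infty$, $\tilde y=\hat y$, and the approximation errors vanish. Lemma 4 gives (9) at rational times and at $T$, and right-continuity extends it to all $t<\tau_1$. The conclusion is $H_k^b\le Ee^{-\gamma X_T(y)}$. Hence $H_k^b=H_k$. $\square$

**Lemma 4.** *For $\eta\in\{1,\frac12,\frac14,\dots\}$, put*

$$
s_\eta^+=b_p^{1-\eta}\hat p-a_q^{1-\eta}\hat q,\qquad s_\eta^-=a_p^{1-\eta}\hat p-b_q^{1-\eta}\hat q .
$$

*Let $R\ge1$, and start the diffusion at $(t,z)$ with $|z|\le2R$. For either sign, with probability at least $\eta^Ce^{-CR^2}$, the number $s^\pm_\eta(t,z)$ lies between the bid and the ask throughout $[t,T]$. The same holds for the chains of Lemma 1, started at a grid date, when $\delta\le\delta_0(R,\eta)$.*

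*Proof.* Write the number as $w_p\hat p_t-w_q\hat q_t$. It suffices that

$$
\Xi_u=\Big(\log\frac{w_p\hat p_t}{\hat p_{t+u}},\ \log\frac{w_q\hat q_t}{\hat q_{t+u}}\Big)
$$

stays in the rectangle $\mathcal R=[\log b_p,\log a_p]\times[\log b_q,\log a_q]$.

We have $\Xi_0=(1-\eta)\omega$ for a corner $\omega$ of $\mathcal R$. Let the ball of radius $\varrho>0$ about the origin lie in $\mathcal R$, and put $\eta_u=\min(1,\sqrt{\eta^2+u})$. Consider the event

$$
\mathcal E=\big\{|\Xi_u-(1-\eta_u)\omega|<\varrho\eta_u/2\ \text{ for all }u\le T-t\big\}.
$$

By convexity, on $\mathcal E$ the process stays in $\mathcal R$ at distance at least $\varrho\eta/2$ from its boundary.

Suppose first that $\Xi$ has no drift, so that it is a nondegenerate Brownian motion. Divide time at the moments when $\eta_u$ doubles. There are at most $\log_2(1/\eta)$ doubling stages, and a last stage of length at most $T$.

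Suppose that a stage starts within $\varrho\eta_u/4$ of the curve $(1-\eta_u)\omega$. By Brownian scaling and the support theorem, with probability at least $c$ the process stays within $\varrho\eta_u/2$ of the curve and ends within $\varrho\eta_u/4$. Hence $\mathcal E$ has probability at least $c\eta^C$.

The actual drift is bounded by $CR$ until $\Xi$ leaves $\mathcal R$. Girsanov's theorem and Cauchy–Schwarz give $P(\mathcal E)\ge(c\eta^C)^2e^{-CR^2}$, which has the required form. The margin $\varrho\eta/2$ and Lemma 1 transfer the bound to the chain. $\square$

**Lemma 5.** *Assume the hypotheses of Theorem 2(i). Fix $R,\epsilon>0$ and $0<\vartheta<1$. The following hold uniformly over $i<n$, $|z|\le R$ and $y\in\mathcal Y\cap[-R,R]$, with $k$ evaluated at $(t_i,z)$.*

*(a) If $-\vartheta k_-\le y\le\vartheta k_+$, then $E_z[e^{-\gamma J(t_{i+1},Z_1^\delta,y)};\,|Z_1^\delta-z|>1]=o(\delta)$.*

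*(b) If $\operatorname{dist}(y,[-k_-,k_+])\ge\epsilon$, then $E_z\mathbb H_{i+1}(Z_1^\delta,y)\to\infty$.*

*Proof.* Write $z'=Z_1^\delta$ and $J=J(t_{i+1},z',y)$. For either window,

$$
z'-z^\circ=\Pi(v+O(1)),
$$

and for small $\delta$ the event $|z'-z|>1$ implies $|v|\ge1/2$. This proves (a) when $y=0$.

Let $y\ne0$, and let $\pm$ be its sign. Define $k^\delta_\pm$ by (6) at $(t_{i+1},z)$, with $c_\pm^\delta$ in place of $c_\pm$, and put

$$
\Lambda=\frac{|y|}{k_\pm^\delta}\,\frac{I_\pm}{\delta}.
$$

Let $d_j=\ell_j-(z'-z^\circ)_j\ge0$. Put $d=d_1+d_2$ if $y>0$, and $d=d_1$ if $y<0$. If $x'$ is the spread at $z'$, then (5) gives

$$
-\gamma J=\Lambda e^{-d}\times
\begin{cases}
1-(b_p/a_q)e^{-x'},&y>0,\\
1-(b_q/a_p)e^{x'},&y<0.
\end{cases} \tag{13}
$$

(a) We claim that, uniformly on $\{|v|\ge1/2,\ J<0\}$,

$$
I_\pm e^{-d}\le(1+o(1))I(v). \tag{14}
$$

Since $\ell_j\le d_j+|v_j|+O(1)$, we have $I_\pm\le O(1)(1+d)^2I(v)$. This proves (14) when $d$ exceeds a sufficiently large constant $d_0$.

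Suppose that $d\le d_0$. If $y>0$, then $v_j\ge\ell_j-O(1)$ for both $j$. If $y<0$, then $v_1\ge\ell_1-O(1)$. In that case $J<0$ also bounds $x'$ from above, which gives $v_2\le O(1)$ because $\ell_2\to\infty$. So in both cases $v$ is within $O(1)$ of the quadrant defining $I_\pm$, and $\sqrt{I(v)}\ge\sqrt{I_\pm}-O(1)$. Since $I_\pm\to\infty$, (14) follows.

The hypothesis of (a) gives $|y|/k_\pm^\delta\le\vartheta+o(1)$. Fix $\vartheta'\in(\vartheta,1)$. By (13) and (14), for small $\delta$ the expectation in (a) is at most

$$
E\big[e^{\vartheta'I(v)/\delta};\ |v|\ge\tfrac12\big]
=\frac{1}{2\pi\delta\sqrt{\det\Sigma}}\int_{|v|\ge1/2}e^{-(1-\vartheta')I(v)/\delta}\,dv=o(\delta).
$$

(b) Here $\Lambda\ge(1+\epsilon')I_\pm/\delta$ for some fixed $\epsilon'>0$ and all small $\delta$. Let $v^*$ attain the minimum defining $I_\pm$. For a sufficiently large constant $A$, restrict $v$ to the square

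$$
v^*+(A,A)+[0,1]^2\quad\text{if }y>0,\qquad 
v^*+(A,-\sqrt{\ell_1})+[0,1]^2\quad\text{if }y<0 .
$$

On this square $I(v)=(1+o(1))I_\pm$, so its probability is at least $\exp\{-(1+o(1))I_\pm/\delta\}$. Also $d=0$ and $x'\to\pm\infty$ there, so (13) gives $-\gamma J=(1-o(1))\Lambda$. For a fixed window, $z'$ is absorbing and $\mathbb H_{i+1}(z',y)=e^{-\gamma J}$. This proves (b) in that case.

For a moving window, we must show that later trading cannot undo the loss. Measure the displacement of the chain from the path $z'+(r(t-t_{i+1}),0)$, along which $\hat p$ and $\hat q$ are constant. At every later step, require each coordinate of $\zeta$ to have absolute value in $[\sqrt\delta,2\sqrt\delta]$. Require its sign to be opposite to that of the current displacement in that coordinate, choosing either sign at zero.

By (3), the displacement then stays below $3\sqrt\delta$. Each step has conditional probability at least $\exp\{-C(1+\delta|z'|^2)\}$. For fixed $\eta$ and small $\delta$, the number $s_\eta^\pm(t_{i+1},z')$ stays between the bid and the ask along these paths. Therefore

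$$
\mathbb H_{i+1}(z',y)\ge\exp\big\{-\gamma y\,s_\eta^\pm(t_{i+1},z')-C(\delta^{-1}+|z'|^2)\big\}.
$$

On the chosen square, $|z'|^2=O(I_\pm)$, so the last term in the exponent is $o(I_\pm/\delta)$. The first term is at least $(\max(a_p,a_q)^{-\eta}-o(1))\Lambda$. Choosing $\eta$ with $\max(a_p,a_q)^{-\eta}(1+\epsilon')>1$ proves (b). $\square$

### Proof of Theorem 3

In this proof, constants may also depend on $c_+$ and $z^*$. We use the standard consequence of Jensen's inequality

$$
\log Ee^F\ge E_{\mathbb Q}F-E_{\mathbb Q}\log(d\mathbb Q/dP) \tag{15}
$$

for bounded $F$, together with its conditional form. Put $t=T/2$. For large $\alpha$, let

$$
A=\{4\alpha\le x_t\le5\alpha,\ \hat q_t\le1\}.
$$

This event has positive probability. We compare what the two investors can achieve on it.

*Step 1: the unconstrained investor.* Multiply the position in Lemma 3 by $\epsilon\alpha$, where $\epsilon>0$ is a small constant. The gain $W$ of one round trip then satisfies, conditionally on its start,

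$$
Ee^{-\gamma W}\le e^{-\gamma\epsilon\alpha b_q/2}+e^{(2\gamma\epsilon a_q-c)\alpha}\le e^{-c_2\alpha}.
$$

Choose $T_1\in(0,T/2]$ with $e^{-\kappa T_1}\ge1/2$. Place $\lfloor T_1\alpha/C_0\rfloor$ consecutive periods of length $C_0/\alpha$ in $[t,t+T_1]$, and make a round trip in each period that begins with $x\ge\alpha$. Let $\mathcal N$ be the number of trips and $W^*$ their total gain. Successive conditioning gives

$$
E\big[e^{-\gamma W^*+c_2\alpha\mathcal N}\mid\mathcal F_t\big]\le1 .
$$

On $A$, the conditional probability that $x$ falls below $\alpha$ during $[t,t+T_1]$ is at most $e^{-c\alpha^2}$. By Cauchy–Schwarz,

$$
E\big[e^{-\gamma W^*/2}\mid\mathcal F_t\big]\le E\big[e^{-c_2\alpha\mathcal N}\mid\mathcal F_t\big]^{1/2}\le e^{-c\alpha^2}\quad\text{on }A. \tag{16}
$$

Halving the positions produces a gain of at least $W^*/2$.

*Step 2: the constrained investor.* Change the measure after time $t$ so that, under $\mathbb Q$, the return on $\hat p$ has no drift and the return on $\hat q$ has drift $-\kappa x^+$. The state has a Lipschitz drift under both measures, so they are equivalent. The Girsanov kernel is bounded by $C(1+x^-)$.

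Under $\mathbb Q$, the spread has drift $-\nu^2/2-\rho\sigma\nu-\kappa x^+$. Let $x^0$ solve the same equation with $x^0_t=0$. On $A$, comparison gives $x_u^0\le x_u\le x_u^0+5\alpha$. Thus the conditional entropy in (15) is at most $C$, and $E_{\mathbb Q}[x_u^+\mid\mathcal F_t]\le C\alpha$.

Let $y$ be bounded and obey $k$. On $[t,T]$, take $\tilde S=\underline S$ if $y_t\ge0$ and $\tilde S=\overline S$ otherwise. Every trade is made at a price no better than $\tilde S$, so $X_T\le X_t+\int_t^Ty_{u-}\,d\tilde S_u$. The $\mathbb Q$-drift of $\tilde S$ lies between $0$ and $a_q\kappa x^+\hat q$. Hence, on $A$,

$$
E_{\mathbb Q}[X_T\mid\mathcal F_t]\le X_t+a_qE_{\mathbb Q}\Big[\int_t^Tk_+\kappa x_u^+\hat q_u\,du\ \Big|\ \mathcal F_t\Big]\le X_t+C\alpha .
$$

For a moving window, the last inequality holds because $k_+\hat q=c_+$. For a fixed window, $k_+$ is bounded, and $\hat q+\int_t^{\cdot}\kappa x^+\hat q\,du$ is a nonnegative local martingale that starts at $\hat q_t\le1$. Now (15) gives

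$$
E\big[e^{-\gamma X_T}\mid\mathcal F_t\big]\ge e^{-\gamma X_t-C\alpha}\quad\text{on }A. \tag{17}
$$

*Step 3: a uniform improvement.* Fix $\alpha$ so large that the constants in (16) and (17) satisfy $e^{-c\alpha^2}\le\frac12e^{-C\alpha}$. On $A$, close the position of $y$ at time $t$ and switch to the halved strategy of Step 1. This shows that

$$
H\le Ee^{-\gamma X_T(y)}-\tfrac12E\big[e^{-\gamma X_T(y)};A\big]. \tag{18}
$$

Let $\mathbb Q_0$ be the equivalent measure under which $\hat p$ and $\hat q$ are martingales on $[0,T]$. It has finite entropy, since under it $x$ is a Brownian motion with constant drift. For bounded $y$, (7) gives $E_{\mathbb Q_0}X_T\le0$. If also $Ee^{-\gamma X_T}\le1$, then (15) with $F=\gamma X_T^-$ gives

$$
E_{\mathbb Q_0}X_T^+\le E_{\mathbb Q_0}X_T^-\le C .
$$

By equivalence, there is a constant $w$ such that $P(X_T>w)\le P(A)/2$ for all these strategies. The term subtracted in (18) is therefore at least $e^{-\gamma w}P(A)/4$. Take the infimum over $y$ and use $H_k^b=H_k$, from Step 4 of the proof of Theorem 2. This gives $H<H_k$.

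*Step 4: the criterion.* Since $I$ is positive definite, (5) gives

$$
\log c_+^\delta=\log(1/\delta)-\psi(\ell_1+\ell_2)+O(1),\qquad 
\log c_-^\delta=\log(1/\delta)-\psi(\ell_1)+O(1),
$$

where $\psi(s)=s-2\log s$. The derivative of $\psi$ lies in $[1/2,1]$ for $s\ge4$, and $\psi(D_\delta)=\log(1/\delta)+o(1)$. These facts give the rows of Table 1.

In particular, if $\ell_1+\ell_2-D_\delta\to-\infty$, then $c_\pm=\infty$, and Theorem 2 gives $\mathbb H^\delta\to H$. Otherwise there is a subsequence along which both constants converge and $c_+<\infty$. Along it, $\mathbb H^\delta\to H_k>H$. $\square$
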